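\documentclass{llncs}
\usepackage{amssymb,amsmath,stmaryrd}
\usepackage[all]{xy}
\usepackage[margin=3.5cm]{geometry}
\renewenvironment{proof}{\noindent\textsc{Proof}\quad}{\hfill$\Box$\medskip}

\newcommand{\M}{\mathcal{M}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\Act}{\mathbf{\Sigma}}
\newcommand{\Kh}{\mathcal{K}h}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\LKh}{\mathbf{L_{Kh}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rel}[1]{\stackrel{#1}{\rightarrow}}
\newcommand{\two}[1]{\llbracket #1\rrbracket}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\fut}{\mathit{fut}}
\newcommand{\now}{\mathit{now}}
\newcommand{\live}{\mathit{live}}
\newcommand{\mk}{\mathit{mark}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\suc}{\mathit{suc}}
\newcommand{\Keep}{\mathtt{Keep}}
\newcommand{\Build}{\mathtt{Build}}
\newcommand{\Sub}{\mathit{Sub}}
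\renewcommand{\phi}{\varphi}

\title{A Local Logic of Knowing How:\\ Undecidable in General, Decidable on Finite Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Wang's modality ``the agent knows how to guarantee $\phi$ given $\psi$'' is global, and its satisfiability problem is NP-complete. In this paper, we keep its language and its transition systems, but evaluate formulas at the agent's current set of alternatives, which a precondition restricts and a plan moves forward. For formulas without nesting, evaluated at the set of all states, nothing changes. We show that, with at least two action symbols, satisfiability under this local semantics is undecidable, and in fact $\Pi^0_1$-complete. The lower bound uses one agent, deterministic actions and only two nested Boolean preconditions. Satisfiability over finite transition systems is nevertheless decidable, and so is the fragment with only ``knowing that'' and unconditional ``knowing how''.
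\end{abstract}

\section{Introduction}

\subsection{Background: a global modality}
Wang \cite{Wang15} reads $\Kh(\psi,\phi)$ as saying that a single sequence of actions leads, without any risk of failure, from every $\psi$-state of a transition system to $\phi$-states only. He axiomatized the resulting logic and conjectured that it is decidable. He later confirmed the conjecture \cite{Wang18}. Satisfiability was then placed in $\Sigma^p_2$ \cite{ACCFS23}, and has recently been proved NP-complete \cite{ABCCDF26}.

All these results use the fact that $\Kh$ is \textit{global}. A $\Kh$-formula has one truth value in the whole model, regardless of what the agent has assumed or done before, so nesting can be eliminated. The conclusion of \cite{Wang15} looks beyond this setting. It suggests equipping models with a set of local epistemic alternatives, and adding announcements, for which it names
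\begin{equation}\label{eq.desired}
\Kh(p,q)\to[p](\mathcal{U}p\land\Kh(\top,q))
\end{equation}
as a desirable validity, where $\mathcal{U}p$ is $\Kh(\neg p,\bot)$. We ask whether decidability survives such a step.

\subsection{Local knowing how}
Let $E$ be the set of states that the agent considers possible. There are standard accounts of how this set changes. To suppose that $\psi$ is to keep the $\psi$-part of $E$, as in Yalcin's indicative conditional (cf.\ \cite{HI17}). To execute a plan is to replace $E$ by the set of possible outcomes, as in the uncertainty maps of \cite{WL12,YLW16}. Combining the two gives the following reading of $\Kh(\psi,\phi)$, which validates (\ref{eq.desired}):
\begin{quote}
Some plan cannot fail on the $\psi$-part of $E$, and $\phi$ holds at each of its outcomes when these outcomes are taken as the new alternatives.
\end{quote}

\begin{example}\label{ex.doctor}
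We add a laboratory test $c$ to a variant of the doctor's problem in \cite{Wang15}. The symptom $p$ has two possible causes, and the treatment that achieves the cure $q$ depends on the test result $r$. A third, incurable, disease also gives the result $r$, but does not cause $p$.
$$\xymatrix@R-15pt{
s_1:p\ar[r]|c& s_3:r\ar[dr]|a&&\\
&&s_5:q& s_6:r\\
s_2:p\ar[r]|c& s_4\ar[ur]|b&&
}$$
The doctor knows how to get from $p$ to a position where she can cure the patient given either result: $\Kh(p,\Kh(r,q)\land\Kh(\neg r,q))$. On the local reading this is true, with witness $c$, even if all six states are initially possible. On the global reading it is false, since the inner modalities range over states such as $s_6$ that she has already excluded.
\end{example}

Our main result is that this reading makes satisfiability \textit{undecidable} (Theorem~\ref{thm.undec}). Two positive results delimit it. The problem is decidable if only ``knowing that'' and unconditional ``knowing how'' are used (Proposition~\ref{prop.uncond}). It is also decidable for the full language if only finite models are admitted (Theorem~\ref{thm.fin}). A few remarks on scope and related work are in order.
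\begin{itemize}
\item Throughout, there are at least two action symbols. The sketch in \cite{Wang15} does not say how the alternatives change during a plan. Our results concern the reading above, in which they are updated, and do not affect the global logic.
\item The closest logics that we know of are tame. Without actions, our modality is the conditional that Holliday and Icard \cite{HI17} reduce to basic modal logic. The local logic of Fervari et al.\ \cite{FHLW17}, which has a unary operator based on strategies, is decidable. Our $\Kh(\top,\phi)$ is the conformant planning problem of Yu, Li and Wang \cite{YLW16}, who study it by model checking.
\item Updates are known to cause undecidability when they can be iterated \cite{MM05}, or quantified over in the presence of several agents \cite{FD08}. Here there is one agent, plans contain no tests, and the set of alternatives is restricted only twice, by explicitly given Boolean formulas.
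\end{itemize}

\subsection{Basic ideas behind the proofs}
We reduce from tiling. The obstacle is that the language cannot speak of a \textit{next} step: it cannot tell a long plan from a single action. We can make a clock tick forever, but we have no way of saying that two ticks are consecutive.

Therefore we do not define the successor relation of the grid. Instead, the formula demands that for \textit{any} ticks $i<j$ the agent knows how to \textit{record} $j$ as the successor of $i$, provided that he made one assumption at $i$ and another at $j$. The plan that makes this record need only be executable under those assumptions. Assumptions at later ticks are stronger, so in every model the records $(1,2),(2,3),\dots$ can be made one after another, and a grid appears. On the other hand, a model may let each record destroy the ability to make conflicting ones. This is why the demand is consistent.

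The construction needs arbitrarily long chains of sets of alternatives. In a finite model, some power of every plan is idempotent, so the agent can repeat a loop without creating such chains. We turn this observation into a computable bound on the size of finite models.

Section~\ref{sec.logic} gives the definitions, Section~\ref{sec.undec} the lower bound, and Section~\ref{sec.fin} the decision procedure for finite maps. The last section lists what remains open.

\section{The logic}\label{sec.logic}
The language and the models are those of \cite{Wang15}.
\begin{definition}
With $p$ ranging over a countably infinite set of proposition letters, $\LKh$ is given by
$$\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Kh(\phi,\phi).$$
We write $\K\phi$ for $\Kh(\neg\phi,\bot)$, the formula called $\mathcal U\phi$ in \cite{Wang15}, and $\hK\phi$ for $\neg\K\neg\phi$. A formula without $\Kh$ is \emph{Boolean}.
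\end{definition}

\begin{definition}
An \emph{ability map} $\M$ over a countable set $\Act$ of actions consists of a non-empty set $\S$ of states, a relation $\rel{a}$ on $\S$ for each $a\in\Act$, and a valuation. It is \emph{finite} if $\S$ is, and \emph{deterministic} if each $\rel{a}$ is a partial function. For a \emph{plan} $\sigma\in\Act^*$, let $\rel{\sigma}$ be the composite relation, and let $X\sigma=\{t\mid s\rel{\sigma}t\text{ for some }s\in X\}$. The plan $a_1\dots a_n$ is \emph{strongly executable} on $X$ if, for each $k<n$, every state in $Xa_1\dots a_k$ has an $a_{k+1}$-successor. A set is \emph{reachable} from $X$ if it equals $X\sigma$ for a plan $\sigma$ that is strongly executable on $X$.
\end{definition}
We use two facts without mention. First, $\sigma\rho$ is strongly executable on $X$ iff $\sigma$ is so on $X$ and $\rho$ is so on $X\sigma$. Second, if $\sigma$ is strongly executable on $X$ and $\emptyset\ne Y\subseteq X$, then it is so on $Y$, and $\emptyset\neq Y\sigma\subseteq X\sigma$.

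\begin{definition}[Local semantics]
Formulas are evaluated at $\M,E,s$ with $s\in E\subseteq\S$. The atomic and Boolean clauses are as usual. Writing $E^\psi=\{t\in E\mid\M,E,t\vDash\psi\}$, we set
$$\begin{array}{|rcl|}
\hline
\M,E,s\vDash\Kh(\psi,\phi)&\Leftrightarrow&\text{some }\sigma\in\Act^*\text{ is strongly executable on }E^\psi\\
&&\text{and satisfies }\M,E^\psi\sigma,t\vDash\phi\text{ for all }t\in E^\psi\sigma\\
\hline
\end{array}$$
A formula is \emph{satisfiable} if it holds at some $\M,E,s$, and \emph{finitely satisfiable} if $\M$ can be taken finite.
\end{definition}

If $E=\S$ and no $\Kh$ occurs inside another, this is exactly the semantics of \cite{Wang15}. Since $\Kh(\psi,\bot)$ holds iff $E^\psi=\emptyset$, the formula $\K\phi$ says that $\phi$ holds throughout $E$. Thus $\K$ is the ordinary ``knowing that''.

\begin{remark}\label{rem.pal}
Let an announcement shrink the alternatives and leave the map alone: $\M,E,s\vDash[\psi]\phi$ iff $s\in E^\psi$ implies $\M,E^\psi,s\vDash\phi$. Unfolding the definitions shows that (\ref{eq.desired}) is valid, and so is
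$$\Kh(\psi,\phi)\leftrightarrow\K[\psi]\Kh(\top,\phi).$$
Hence our lower bound also applies to the single-agent language with $\K$, these announcements, and the unary modality $\Kh(\top,\cdot)$.
\end{remark}

The truth of a Boolean combination $\Phi$ of $\Kh$-formulas does not depend on $s$, and we write $E\vDash\Phi$ when $\M$ is clear. For such $\Phi$ and Boolean $\alpha$, put
$$\Box_\alpha\Phi:=\hK\alpha\to\neg\Kh(\alpha,\neg\Phi),\qquad \Box\Phi:=\Box_\top\Phi,\qquad\Diamond\Phi:=\Kh(\top,\Phi).$$
Then we have:
$$\begin{array}{|rcl|}
\hline
E\vDash\Box_\alpha\Phi&\Leftrightarrow&E^\alpha=\emptyset\text{, or every set reachable from }E^\alpha\text{ satisfies }\Phi\\
E\vDash\Diamond\Phi&\Leftrightarrow&\text{some set reachable from }E\text{ satisfies }\Phi\\
\hline
\end{array}$$

The next proposition allows us to use countably many actions whenever we build a model.
\begin{proposition}\label{prop.two}
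A formula satisfiable over some countable set of actions is satisfiable over any $\Act$ with $|\Act|\geq2$. Finiteness and determinism of the map can be preserved.
\end{proposition}
\begin{proof}
Let $(a_i)_{i\in I}$, with $I=\N$, list each action of $\M$ infinitely often. If $\M$ is finite, take instead $I=\mathbb Z/k\mathbb Z$ and a list containing an action for each of the finitely many relations $\rel{a}$. Define $\M'$ on $\S\times I$ with the valuation inherited from $\M$. For two fixed actions $a,b\in\Act$, let $(s,i)\rel{b}(s,i+1)$, and let $(s,i)\rel{a}(t,0)$ iff $s\rel{a_i}t$. All other actions are empty.

Every set reachable from $X\times\{i\}$ has the form $Y\times\{j\}$ with $Y$ reachable from $X$, and every such $Y$ occurs for some $j$. By induction on $\phi$, it follows that $\M,X,s\vDash\phi$ iff $\M',X\times\{i\},(s,i)\vDash\phi$.
\end{proof}

Call $\Kh(\psi,\phi)$ \textit{conditional} unless $\psi$ is $\top$ or $\phi$ is $\bot$. The \textit{conditional depth} of a formula is the nesting depth of its conditional subformulas. So depth $0$ allows arbitrary nesting of $\K$ and $\Kh(\top,\cdot)$. This case yields to the usual filtration for $\mathbb S4$.

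\begin{proposition}\label{prop.uncond}
Satisfiability is decidable for formulas of conditional depth $0$.
\end{proposition}
\begin{proof}
Let $\phi$ be such a formula, satisfied in $\M$, and let $v_s$ be the valuation of $s$ on the letters of $\phi$. The \textit{type} $\theta$ of a non-empty $X\subseteq\S$ consists of $\{v_s\mid s\in X\}$ and the $\Kh$-subformulas of $\phi$ true at $X$. Put $S_\theta=\{(\theta,v_s)\mid s\in X\}$. Let $\M'$ be the union of the $S_\theta$, where $(\theta,v)$ has valuation $v$. Give it an action $S_\theta\times S_{\theta'}$ whenever each formula $\Kh(\top,\chi)$ in $\theta'$ is also in $\theta$.

By induction on subformulas, $\M,X,s\vDash\psi$ iff $\M',S_\theta,(\theta,v_s)\vDash\psi$. The only case that is not immediate is $\Kh(\top,\chi)$. If $\sigma$ witnesses it at $X$, then $\M'$ has an action to the type of $X\sigma$, which witnesses it at $S_\theta$. Conversely, suppose $\chi$ holds throughout some $S_{\theta'}$ reachable from $S_\theta$. By IH and the empty plan, $\Kh(\top,\chi)$ is in $\theta'$, hence in $\theta$. Finally, the size of $\M'$ has a computable bound.
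\end{proof}

\section{Undecidability}\label{sec.undec}
A \textit{tiling system} is $\T=(T,H,V)$, with $T$ finite and $H,V\subseteq T\times T$. A \textit{tiling} of $A\subseteq\N^2$ is a map $\tau:A\to T$ such that $(\tau(x,y),\tau(x+1,y))\in H$ and $(\tau(x,y),\tau(x,y+1))\in V$ whenever the cells concerned are in $A$. By K\"onig's lemma, $\T$ tiles $\N^2$ iff it tiles an $n\times n$ square for every $n$. Deciding whether it does is $\Pi^0_1$-complete \cite{Berger66}.

It helps to think of the agent's alternatives as pairs $(x_1,x_2)$ and triples $(x_1,x_2,x_3)$ of moments. Besides the clock letter $\tick$, we use the following letters.
\begin{itemize}
\item For $h\in\{1,2\}$, the letters $\fut_h$ and $\now_h$ say that coordinate $x_h$ of a pair lies in the future or is the present tick, and $\mk_h$ says that it is being recorded. We write $\live_h$ for $\fut_h\lor\now_h$.
\item The letter $w$ identifies the triples, and $r_u$ says that $x_u$ is the present moment.
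\item For $uv\in\{12,23\}$, the letter $\eq_{uv}$ says that $x_u=x_v$, and $\suc_{uv}$ says that $x_v$ has been recorded as the successor of $x_u$.
\item For $t\in T$ and $uv\in\{12,13,23\}$, the letter $t_{uv}$ says that cell $(x_u,x_v)$ carries $t$.
\end{itemize}
Comparing cells by means of triples and diagonals is a familiar device from three-dimensional modal logic (cf.\ \cite{GKWZ03}). Let $\lambda$ be the conjunction of
$$\begin{array}{l@{\qquad}l}
\neg(\eq_{12}\land t_{13}\land t'_{23})\text{ and }\neg(\eq_{23}\land t_{12}\land t'_{13})&\text{for }t\neq t',\\
\neg(\suc_{12}\land t_{13}\land t'_{23})&\text{for }(t,t')\notin H,\\
\neg(\suc_{23}\land t_{12}\land t'_{13})&\text{for }(t,t')\notin V.
\end{array}$$
We need two more abbreviations. The first says that $\alpha$ persists. The second says that $\Phi$ always holds after assuming $\alpha$ at the present tick and $\beta$ at a later one.
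\begin{align*}
\Keep(\alpha)&:=\Box_\alpha\K\alpha,\\
\two{\alpha,\beta}\Phi&:=\K\tick\to\Box_\alpha\big(\K\neg\tick\to\Box(\K\tick\to\Box_\beta\Phi)\big).
\end{align*}

\begin{definition}
Let $\Theta_\T$ be the conjunction of the formulas below. Here $h\in\{1,2\}$ and $uv\in\{12,23\}$, except that $\mathtt{TILE}$ also includes $uv=13$.
$$\renewcommand{\arraystretch}{1.3}
\begin{array}{|l|l|}
\hline
\mathtt{TICK}&\Diamond\K\tick\land\Diamond\K\neg\tick\\
\mathtt{TIME}&\K((\now_h\to\tick)\land\neg\mk_h)\land\Keep(\neg\fut_h)\land\Keep(\neg\live_h)\\
\mathtt{ROLE}&\K((r_1\lor r_2\lor r_3)\to w)\land\K((r_u\land r_v)\to\eq_{uv})\\
\mathtt{FULL}&\K\tick\to\big(\hK r_1\land\Box_{r_1}(\K\tick\to(\hK r_2\land\Box_{r_2}(\K\tick\to\hK r_3)))\big)\\
\mathtt{WORK}&\Box_w\big(\K(w\land\fut_1\land\fut_2\land\lambda)\land\Keep(\eq_{uv})\land\Keep(\suc_{uv})\big)\\
\hline
\mathtt{CAN}&\two{\live_1,\live_2}\big(\K\neg(\mk_1\lor\mk_2)\to\Diamond\hK(\mk_1\land\mk_2)\big)\\
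\mathtt{ONLY}&(\two{\fut_1,\live_2}\K\neg\mk_1)\land(\two{\live_1,\fut_2}\K\neg\mk_2)\\
\mathtt{REC}&\two{\now_1\lor r_u,\ \now_2\lor r_v}\big(\hK(\mk_1\land\mk_2)\to\K\suc_{uv}\big)\\
\mathtt{TILE}&\two{r_u,r_v}\bigvee_{t\in T}\K t_{uv}\\
\hline
\end{array}$$
\end{definition}
The formula $\Box\Theta_\T$ has conditional depth $2$, and its conditional subformulas have Boolean preconditions. We first extract tilings from its models.

\begin{lemma}\label{lem.extract}
If $\Box\Theta_\T$ is satisfiable, then $\T$ tiles $\N^2$.
\end{lemma}
\begin{proof}
Let $E_0\vDash\Box\Theta_\T$, fix $n\geq1$ and put $N=2n$. We tile an $n\times n$ square in three steps.

\smallskip\noindent\textit{Step 1: running the clock.}
By $\mathtt{TICK}$ there are plans $\sigma_1,\dots,\sigma_{2N}$ such that $\sigma_k$ is strongly executable on $E_{k-1}$, and $E_k:=E_{k-1}\sigma_k$ satisfies $\K\neg\tick$ for odd $k$ and $\K\tick$ for even $k$. Every $E_k$ satisfies $\Theta_\T$.

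A \textit{run} is a sequence $s_0\rel{\sigma_1}s_1\cdots\rel{\sigma_{2N}}s_{2N}$ with $s_0\in E_0$. For $1\le i\le N$, it \textit{has $\alpha$ at $i$} if $\alpha$ holds at $s_{2i}$. For $i<j$, let $X_{i,j}(\alpha,\beta)$ be the set of last states of runs having $\alpha$ at $i$ and $\beta$ at $j$. In other words,
$$X_{i,j}(\alpha,\beta)=(E_{2i}^{\alpha}\,\sigma_{2i+1}\cdots\sigma_{2j})^\beta\,\sigma_{2j+1}\cdots\sigma_{2N}.$$
The three antecedents in $\two{\alpha,\beta}\Phi$ hold at the non-empty subsets of $E_{2i}$, $E_{2i+1}$ and $E_{2j}$, respectively. Therefore:
\begin{quote}
$(\star)$ If $\two{\alpha,\beta}\Phi$ is a conjunct of $\Theta_\T$ and $X_{i,j}(\alpha,\beta)\ne\emptyset$, then every set reachable from $X_{i,j}(\alpha,\beta)$ satisfies $\Phi$.
\end{quote}
Let $W=E_{2N}^w$. Runs have the following properties.
\begin{itemize}
\item[(a)] A run having $\live_h$ at $j$ has $\fut_h$ at every $i<j$. Otherwise, by $\mathtt{TIME}$, $\fut_h$ is still false at $s_{2i+1}$. So is $\now_h$, because $\tick$ is false there. Then $\live_h$ stays false up to $s_{2j}$.
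\item[(b)] A run having some $r_u$ at some $i$ ends in $W$, by $\mathtt{ROLE}$ and $\mathtt{WORK}$. A run ending in $W$ has $\fut_1\land\fut_2$ at every $i$, by $\mathtt{WORK}$ and $\Keep(\neg\fut_h)$.
\item[(c)] For $1\le x\le y\le z\le N$, some run has $r_1$ at $x$, $r_2$ at $y$ and $r_3$ at $z$, by $\mathtt{FULL}$. In particular, $W\neq\emptyset$.
\end{itemize}

\noindent\textit{Step 2: recording successors.}
For $1\le i<N$, let
$$D_i=X_{i,i+1}(\live_1,\live_2),\quad L_i=X_{i,i+1}(\fut_1,\live_2),\quad L'_i=X_{i,i+1}(\live_1,\fut_2),$$
and let $D_N=W$. By (a) and (b),
$$W\subseteq D_{i+1}\subseteq L_i\cap L'_i\qquad\text{and}\qquad L_i\cup L'_i\subseteq D_i.$$
We define plans $\pi_0,\dots,\pi_{N-1}$, each extending the previous one, such that $\pi_{i-1}$ is strongly executable on $D_i$ and no state of $D_i\pi_{i-1}$ has a mark. By $\mathtt{TIME}$, we can start with $\pi_0=\epsilon$.

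Suppose $\pi_{i-1}$ is given and $i<N$. By $\mathtt{CAN}$ and $(\star)$, it has an extension $\pi_i$, strongly executable on $D_i$, such that some state $s^*\in D_i\pi_i$ has both marks. By $\mathtt{ONLY}$ and $(\star)$, $\mk_1$ is false throughout $L_i\pi_i$ and $\mk_2$ is false throughout $L'_i\pi_i$. Hence no state of $D_{i+1}\pi_i$ has a mark, as required.

The state $s^*$ is reached by $\pi_i$ from the last state of a run having $\live_1$ at $i$ and $\live_2$ at $i+1$. That last state can be in neither $L_i$ nor $L'_i$. So the run has $\now_1$ at $i$ and $\now_2$ at $i+1$. For $uv\in\{12,23\}$, consider
$$Y=X_{i,i+1}(\now_1\lor r_u,\ \now_2\lor r_v).$$
We have $Y\subseteq D_i$ by (b), and $s^*\in Y\pi_i$. Thus $Y\pi_i\vDash\K\suc_{uv}$ by $\mathtt{REC}$ and $(\star)$. In particular, $\suc_{uv}$ holds throughout $X_{i,i+1}(r_u,r_v)\pi_i$, which is a subset of $W\pi_i$.

Let $\pi=\pi_{N-1}$. It is strongly executable on $W$, and $W\pi_i\vDash\Keep(\suc_{uv})$ by $\mathtt{WORK}$. We conclude:
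\begin{itemize}
\item[(d)] $\suc_{uv}$ holds throughout $X_{i,i+1}(r_u,r_v)\pi$, for all $i<N$ and $uv\in\{12,23\}$.
\end{itemize}

\noindent\textit{Step 3: reading off the tiles.}
Let $1\le x\le n<y\le N$ and $uv\in\{12,13,23\}$. By (b) and (c), $X_{x,y}(r_u,r_v)$ is a non-empty subset of $W$. By $\mathtt{TILE}$ and $(\star)$, there is a tile $t$ such that $t_{uv}$ holds throughout $X_{x,y}(r_u,r_v)\pi$. Choose one and call it $\tau_{uv}(x,y)$.

For $i\le j\le k$, let $s(i,j,k)$ be a $\pi$-successor of the last state of a run given by (c) for $i,j,k$. It lies in $W\pi$, so it satisfies $\lambda$. If $i=j$, it also satisfies $\eq_{12}$. Indeed, the run has $w\land\eq_{12}$ at $i$ by $\mathtt{ROLE}$, the set $E_{2i}^w$ satisfies $\Keep(\eq_{12})$, and $\sigma_{2i+1}\cdots\sigma_{2N}\pi$ is strongly executable on that set because $E^w_{2i}\sigma_{2i+1}\cdots\sigma_{2N}\subseteq W$. In the same way, it satisfies $\eq_{23}$ if $j=k$.

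Now $\lambda$ at $s(x,x,y)$ and at $s(x,y,y)$ gives $\tau_{23}(x,y)=\tau_{13}(x,y)=\tau_{12}(x,y)$. Call this tile $\tau(x,y)$. If $x<n$, then (d) and $\lambda$ at $s(x,x+1,y)$ give $(\tau(x,y),\tau(x+1,y))\in H$. If $y<N$, then (d) and $\lambda$ at $s(x,y,y+1)$ give $(\tau(x,y),\tau(x,y+1))\in V$. So $\tau$ tiles $\{1,\dots,n\}\times\{n+1,\dots,2n\}$.
\end{proof}

\begin{remark}\label{rem.fmp}
The set $D_i\pi_i$ contains a marked state and $D_{i+1}\pi_i$ does not, so $D_1\supsetneq\dots\supsetneq D_N$. Since $N$ can be arbitrarily large, $\Box\Theta_\T$ has no finite model.
\end{remark}

For the converse, the model must be prepared for every sequence of records that $\mathtt{CAN}$ asks for, including those that skip ticks. It will adapt its tiles to the records made so far.

\begin{lemma}\label{lem.model}
If $\T$ tiles $\N^2$, then $\Box\Theta_\T$ is satisfiable in a deterministic map.
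\end{lemma}
\begin{proof}
Let $\tau$ tile $\N^2$. A \textit{list} is a non-empty sequence $(i_1,j_1)\dots(i_m,j_m)$ of pairs of even natural numbers such that
$$i_k<j_k\text{ for all }k,\qquad i_1<\dots<i_m,\qquad j_1<\dots<j_m.$$
A \textit{stage} is a natural number or a list. Let $g\preceq g'$ if both are numbers and $g\le g'$, or $g$ is a number and $g'$ is a list, or both are lists and $g$ is a prefix of $g'$. Define $\delta_g:\N\to\N$ by $\delta_g(j)=\delta_g(i)+1$ if $g$ is a list with an entry $(i,j)$, and $\delta_g(j)=0$ if there is no such entry. This is well defined, since such an $i$ is unique and smaller than $j$.

A \textit{token} is a pair $x\in\N^2$ or a triple $x\in\N^3$. If $g$ is a number, let $P_g$ be the set of all tokens. If $g$ is a list ending in $(i,j)$, let $P_g$ consist of all triples and the pairs with $x_1\ge i$ and $x_2\ge j$. Then $g\preceq g'$ implies $P_{g'}\subseteq P_g$.

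The states are the $(g,x)$ with $x\in P_g$. For each stage $g'$ there is an action, which takes $(g,x)$ to $(g',x)$ if $g\preceq g'$ and $x\in P_{g'}$, and is undefined otherwise. Hence, for $\emptyset\ne Z\subseteq P_g$, the sets reachable from $\{g\}\times Z$ are exactly the $\{g'\}\times Z$ with $g\preceq g'$ and $Z\subseteq P_{g'}$.

The letter $\tick$ holds at $(g,x)$ iff $g$ is an even number. The other letters hold as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
& $x$ is a pair & $x$ is a triple\\
\hline
$\fut_h$ & $g$ is a number less than $x_h$ & always\\
$\now_h$ & $g=x_h$ and $g$ is even & never\\
$\mk_h$ & $g$ is a list whose last entry has $h$-th component $x_h$ & never\\
$w$ & never & always\\
$r_u$ & never & $g=x_u$\\
$\eq_{uv}$ & never & $x_u=x_v$\\
$\suc_{uv}$ & always & $g$ is a list containing $(x_u,x_v)$\\
$t_{uv}$ & never & $t=\tau(\delta_g(x_u),\delta_g(x_v))$\\
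\hline
\end{tabular}
\end{center}
Let $E=\{0\}\times P_0$. The pair $(0,0)$ is not in $P_g$ for any list $g$. So the sets reachable from $E$ are the $\{k\}\times P_0$ with $k\in\N$, and we must check $\Theta_\T$ there.

$\mathtt{TICK}$ and $\mathtt{ROLE}$ are clear, and $\mathtt{FULL}$ holds because all triples are present. $\mathtt{TIME}$ holds because $\now_h$ implies $\tick$, marks occur only at lists, and a token that has lost $\fut_h$ or $\live_h$ never regains it. For $\mathtt{WORK}$, a triple never loses $\eq_{uv}$ or $\suc_{uv}$. Moreover, on triples $\eq_{uv}$ implies $\delta_g(x_v)=\delta_g(x_u)$, and $\suc_{uv}$ implies $\delta_g(x_v)=\delta_g(x_u)+1$. As $\tau$ is a tiling, $\lambda$ follows.

The remaining conjuncts have the form $\two{\alpha,\beta}\Phi$. No tick occurs once a list is reached. So it suffices to take even numbers $i<j$, to let $Z$ be the set of tokens satisfying $\alpha$ at stage $i$ and $\beta$ at stage $j$, and to check $\Phi$ at $\{g\}\times Z$ for every stage $g$ with $Z\subseteq P_g$. When $g$ is a list, let $(i',j')$ be its last entry.
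\begin{itemize}
\item $\mathtt{CAN}$: Here $Z$ consists of the triples and the pairs with $x_1\ge i$ and $x_2\ge j$. Suppose no token of $Z$ has a mark at $g$. If $g$ is a number, let $g'$ be the one-entry list $(i,j)$. If $g$ is a list, then the token $(i,j)$ is in $P_g$ and has no mark, so $i'<i$ and $j'<j$. In this case, appending $(i,j)$ to $g$ gives a list $g'$. In both cases $g\preceq g'$ and $Z=P_{g'}$, and the token $(i,j)$ has both marks at $g'$.
\item $\mathtt{ONLY}$: For the first conjunct, the pairs in $Z$ are those with $x_1>i$ and $x_2\geq j$. If $g$ is a list, then $(i+1,j)\in P_g$ gives $i'\le i+1$. Both $i$ and $i'$ are even, so $i'\le i$. Hence no token of $Z$ has $\mk_1$. The second conjunct is proved likewise, using $(i,j+1)$.
\item $\mathtt{REC}$: Here $Z$ consists of the pair $(i,j)$ and the triples with $(x_u,x_v)=(i,j)$. If a token of $Z$ has both marks, then $g$ ends in $(i,j)$, so all tokens of $Z$ have $\suc_{uv}$.
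\item $\mathtt{TILE}$: Here $Z$ consists of the triples with $(x_u,x_v)=(i,j)$. All of them have $t_{uv}$ for $t=\tau(\delta_g(i),\delta_g(j))$.
\end{itemize}
Thus $E\vDash\Box\Theta_\T$.
\end{proof}

The matching upper bound comes from first-order logic.
\begin{proposition}\label{prop.re}
The valid formulas are recursively enumerable.
\end{proposition}
\begin{proof}
Take a two-sorted first-order language for states and plans, with unary predicates for the letters and for $E$, and a predicate $Q(\pi,s,t)$. Let $\Gamma$ say that some $\pi$ makes $Q(\pi,\cdot,\cdot)$ the identity, and that for all $\pi,\pi'$ there is $\pi''$ such that, for all $s,u$,
$$Q(\pi'',s,u)\leftrightarrow\forall t\big(Q(\pi,s,t)\to\exists v\,Q(\pi',t,v)\big)\land\exists t\big(Q(\pi,s,t)\land Q(\pi',t,u)\big).$$
An ability map gives a model of $\Gamma$: let $Q(\sigma,s,t)$ mean that $\sigma$ is strongly executable on $\{s\}$ and $s\rel{\sigma}t$. Conversely, a countable model of $\Gamma$ gives an ability map whose actions are the relations $Q(\pi,\cdot,\cdot)$. In this map, by induction on length, every word $\sigma$ has an element $\pi$ such that $Q(\pi,s,t)$ iff $\sigma$ is strongly executable on $\{s\}$ and $s\rel{\sigma}t$.

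Given a first-order formula $\xi(s)$ defining the current alternatives, translate $\phi$ into $\phi_\xi(s)$. The atomic and Boolean clauses are the obvious ones, and $\Kh(\psi,\chi)_\xi$ is
$$\exists\pi\big(\forall s(\xi'(s)\to\exists t\,Q(\pi,s,t))\land\forall t(\xi''(t)\to\chi_{\xi''}(t))\big),$$
with fresh bound variables, where $\xi'=\xi\land\psi_\xi$ and $\xi''(t)=\exists s(\xi'(s)\land Q(\pi,s,t))$. The translation preserves truth under both constructions. By the L\"owenheim--Skolem theorem and Proposition~\ref{prop.two}, $\phi$ is valid iff $\Gamma$ entails $\forall s(E(s)\to\phi_E(s))$.
\end{proof}

\begin{theorem}\label{thm.undec}
Let $|\Act|\geq2$. Satisfiability of $\LKh$ under the local semantics is $\Pi^0_1$-complete, and the finite model property fails. The problem is $\Pi^0_1$-hard already at conditional depth $2$, over all maps and over deterministic maps. At conditional depth $3$, it remains so if we require $E=\S$.
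\end{theorem}
\begin{proof}
All but the last claim follow from Lemmas~\ref{lem.extract} and~\ref{lem.model}, Remark~\ref{rem.fmp}, and Propositions~\ref{prop.two} and~\ref{prop.re}. For the last claim, take a fresh letter $q$. Then $\S\vDash\hK q\land\Box_q\Theta_\T$ iff $\S^q$ is non-empty and satisfies $\Box\Theta_\T$, and any set of states can be chosen as $\S^q$.
\end{proof}

The last claim concerns precisely the formulas and the models of \cite{Wang15}. The only difference from the NP-complete problem is the way nested modalities are read.

\section{Finite maps}\label{sec.fin}
Fix a formula $\phi$ that holds at $\M,E,s_0$, where $\M$ is finite. Let $\Sub=\{\chi_1,\dots,\chi_n\}$ be its set of subformulas, and let $d$ be its $\Kh$-nesting depth. We shall find a model of $\phi$ whose size is bounded by a computable function of $n$ and $d$.

For non-empty $X\subseteq\S$, let $G(X)=\{\chi\in\Sub\mid X\vDash\Kh(\top,\chi)\}$ be its set of achievable goals. If $Y$ is reachable from $X$, then $G(Y)\subseteq G(X)$. A \textit{ranked set} is a pair $(X,\ell)$ with $\emptyset\neq X\subseteq\S$ and $0\le\ell\le d$. A \textit{test} turns $(X,\ell)$ into $(X^\psi,\ell-1)$, provided that $\psi\in\Sub$, $\ell>0$ and $X^\psi\ne\emptyset$.

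\begin{definition}
A \emph{network} is a finite directed multigraph with a family $F_g$ of ranked sets at each node $g$. Each edge leaving $g$ has a label $(Y,\sigma)$, where $Y$ occurs in $F_g$ and $\sigma$ is strongly executable on $Y$. A set $X$ \emph{can take} this edge if $X\subseteq Y$, and it then \emph{becomes} $X\sigma$. We require:
\begin{enumerate}
\item $(E,d)\in F_g$ for some $g$, and every $F_g$ is closed under tests;
\item if $(X,\ell)\in F_g$ and $X$ can take an edge to $h$ labelled $(Y,\sigma)$, then $(X\sigma,\ell)\in F_h$;
\item if $(X,\ell)\in F_g$ and $\chi\in G(X)$, then $X$ can take a path from $g$ along which it becomes a set satisfying $\K\chi$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop.quot}
If a network has $k$ nodes and each of its families has at most $m$ members, then $\phi$ is satisfiable in a map, over some finite set of actions, with at most $k2^{m+n}$ states.
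\end{proposition}
\begin{proof}
Let $[s]_g$ be the class of states that agree with $s$ on the letters of $\phi$ and on membership in each set occurring in $F_g$. The states of $\M'$ are the pairs $(g,[s]_g)$, with the induced valuation. Each edge from $g$ to $h$ labelled $(Y,\sigma)$ is an action, which relates $(g,[s]_g)$ to $(h,[t]_h)$ whenever $s\in Y$ and $s\rel{\sigma}t$.

For $X$ occurring in $F_g$, put $X_g=\{(g,[s]_g)\mid s\in X\}$. Every set occurring in $F_g$ is a union of classes. So an edge is strongly executable on $X_g$ iff it leaves $g$ and $X$ can take it, and the resulting set is then $(X\sigma)_h$.

We prove by induction on $\eta\in\Sub$ that, whenever $(X,\ell)\in F_g$, $s\in X$ and $\eta$ has nesting depth at most $\ell$,
$$\M,X,s\vDash\eta\iff\M',X_g,(g,[s]_g)\vDash\eta.$$
Only $\eta=\Kh(\psi,\chi)$ needs an argument. By IH, $(X_g)^\psi=(X^\psi)_g$. If $X^\psi$ is empty, both sides are true. Otherwise $(X^\psi,\ell-1)\in F_g$, and the plans strongly executable on $(X^\psi)_g$ are the paths that $X^\psi$ can take. By condition 2, IH applies to $\chi$ at the end of each such path. Hence a witness in $\M'$ gives one in $\M$ by concatenating the plans on its edges. The converse follows from condition 3. Applying the claim to $\phi$ and $(E,d)$ finishes the proof.
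\end{proof}

The next proposition is where finiteness is used. It collects in one idempotent loop all the goals for which no ability has to be given up.

\begin{proposition}\label{prop.loop}
For every non-empty $C\subseteq\S$ there are plans $\iota,\rho_1,\dots,\rho_{n+1}$ with the following properties, where $B=C\iota$, $B_k=B\rho_1\cdots\rho_k$ and $e=\rho_1\cdots\rho_{n+1}$.
\begin{enumerate}
\item The plan $\iota$ is strongly executable on $C$, and $e$ is so on $B$. For all $X\subseteq\S$, $X\iota e=X\iota$ and $Xee=Xe$. In particular, $Be=B$.
\item For each $\chi\in G(C)$, either $B_k\vDash\K\chi$ for some $k\le n$, or $\chi$ has an \emph{exit}: a plan $\xi$, strongly executable on $B$, with $B\xi\vDash\K\chi$ and $G(B\xi)\subsetneq G(C)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Call a set \textit{good} if it is reachable from $C$ and has the same achievable goals. There are finitely many good sets. Choose one, $B=C\iota_0$ with $\iota_0$ strongly executable on $C$, from which as few good sets as possible are reachable. Then $B$ is reachable from every good set that is reachable from $B$.

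For each $\chi_k\in G(C)=G(B)$, choose a plan $\xi$ witnessing $\Kh(\top,\chi_k)$ at $B$. If $B\xi$ is not good, then $\xi$ is an exit. If it is good, let $u_k=\xi$, and let $v_k$ be a strongly executable plan leading from $B\xi$ back to $B$. For all other $k$, let $u_k=v_k=\epsilon$. Then $u=u_1v_1\cdots u_nv_n$ is strongly executable on $B$, and $Bu=B$.

The map $X\mapsto Xu$ on the finite set $2^\S$ has an idempotent power, say $X\mapsto Xu^r$ with $r\geq1$. Put $\rho_1=u_1$, $\rho_k=v_{k-1}u_k$ for $1<k\le n$, and $\rho_{n+1}=v_nu^{r-1}$. Then $e=u^r$, and $B_k=Bu_k$ for $1\le k\le n$. Taking $\iota=\iota_0e$ gives both properties.
\end{proof}

We now assemble such loops into a network. The termination measure is a form of the multiset ordering \cite{DM79}, and bounding it through sequences of controlled growth is a standard method (cf.\ \cite{FFSS11}).

\begin{lemma}\label{lem.net}
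There is a network in which the number of nodes and the sizes of the families are bounded by a computable function of $n$ and $d$.
\end{lemma}
\begin{proof}
For a family $F$, write $F\sigma=\{(X\sigma,\ell)\mid(X,\ell)\in F\}$ and $F|Y=\{(X,\ell)\in F\mid X\subseteq Y\}$. We describe a recursive procedure $\Build(C,F)$, where $C$ occurs in $F$ and includes every set occurring in $F$. The initial call is $\Build(E,\{(E,d)\})$.

\smallskip\noindent\textit{The procedure.}
Apply Proposition~\ref{prop.loop} to $C$. Create a \textit{block} of $n+2$ nodes: an entry node with \textit{carrier} $C$, and nodes $g_0,\dots,g_n$ with carriers $B_0=B,\dots,B_n$. Join them by the edges
$$\text{entry}\xrightarrow{(C,\iota)}g_0\xrightarrow{(B_0,\rho_1)}g_1\longrightarrow\cdots\longrightarrow g_n\xrightarrow{(B_n,\rho_{n+1})}g_0.$$
Give the nodes the least families that contain $F$ at the entry and are closed under tests and under taking these edges. The carrier of a node occurs in its family and includes all the other sets there. Then make the following calls.
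\begin{itemize}
\item[(i)] For each node $g$ of the block and each $Y$ occurring in $F_g$ other than the carrier, call $\Build(Y,F_g|Y)$. Join $g$ to the new entry by an edge $(Y,\epsilon)$.
\item[(ii)] For each $\chi\in G(C)$ with an exit, choose an exit $\xi$ and call $\Build(B\xi,F_{g_0}\xi)$. Join $g_0$ to the new entry by an edge $(B,\xi)$.
\end{itemize}
If the recursion terminates, the result is a network. Conditions 1 and 2 hold by construction. A carrier has its goals in $G(C)$, and it can go round the loop and take any exit, so condition 3 holds for it by Proposition~\ref{prop.loop}. Any other set first takes its edge of kind (i) and thereby becomes a carrier.

\smallskip\noindent\textit{Growth.}
Each ranked set in the block arises from a member of $F$ by at most $d$ tests and at most $d+1$ walks inside the block. A walk from $g_j$ to $g_k$ spells either $\rho_{j+1}\cdots\rho_k$ or $\rho_{j+1}\cdots\rho_{n+1}e^i\rho_1\cdots\rho_k$ for some $i\ge0$. Since $e$ is idempotent, these words act on sets in at most three ways. All walks from the entry to $g_k$ act like $\iota\rho_1\cdots\rho_k$. So every family in the block has at most $c|F|$ members, where
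$$c=(d+1)\big(3(n+2)^2\big)^{d+1}.$$
Consequently, a call at recursion depth $k$ has $|F|\le c^k$, creates families of size at most $c^{k+1}$, and makes at most $(n+2)c^{k+1}+n$ further calls.

\smallskip\noindent\textit{Descent.}
Say that $(X',\ell')$ \textit{covers} $(X,\ell)$ if $X\subseteq X'$ and $\ell<\ell'$. Let $\nu_\ell(F)$ count the members of $F$ of rank $\ell$ that no member of $F$ covers. We claim that
$$\mu(C,F)=\big(\nu_d(F),\dots,\nu_0(F),|G(C)|\big)$$
decreases lexicographically from each call to the calls it makes.

Taking images preserves covering, so $\nu_\ell(F\sigma)\le\nu_\ell(F)$ for any family $F$ on whose sets $\sigma$ is strongly executable. Now let $g$ be a node of the block. All walks from the entry to $g$ act like one plan $\sigma$, and $F\sigma\subseteq F_g$. A member of $F_g$ that arises from $(X,\ell)\in F$ equals $(X\sigma,\ell)$ if no test is used, and is covered by $(X\sigma,\ell)$ otherwise. Therefore
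$$\nu_\ell(F_g)\le\nu_\ell(F\sigma)\le\nu_\ell(F)\qquad\text{for all }\ell.$$
It follows that in a call of kind (ii) no $\nu_\ell$ increases, while the last entry of $\mu$ decreases.

In a call of kind (i), passing from $F_g$ to $F_g|Y$ discards at least the carrier. Let $\ell^*$ be the highest rank of a discarded member. Whatever covers a discarded member is discarded too, so the discarded members of rank $\ell^*$ are uncovered. All members of higher rank are kept, so no member of rank at least $\ell^*$ loses a cover. Hence $\nu_\ell(F_g|Y)=\nu_\ell(F_g)$ for $\ell>\ell^*$, and $\nu_{\ell^*}(F_g|Y)<\nu_{\ell^*}(F_g)$. This proves the claim.

\smallskip\noindent\textit{The bound.}
Consider the finite lexicographically decreasing sequences $\mu_0>\mu_1>\cdots$ in $\N^{d+2}$ in which all entries of $\mu_k$ are at most $c^{k+1}$. They form a finitely branching tree without an infinite branch. By K\"onig's lemma the tree is finite, so its height can be computed from $n$ and $d$ by exhaustive generation. This height bounds the depth of the recursion. The growth estimates then bound the whole network.
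\end{proof}

\begin{theorem}\label{thm.fin}
Let $|\Act|\geq2$. Finite satisfiability of $\LKh$ under the local semantics is decidable.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop.two}, the choice of actions does not matter. By Lemma~\ref{lem.net} and Proposition~\ref{prop.quot}, it suffices to inspect maps with a computably bounded number of states. There are finitely many choices for the set of action relations, the valuation of the letters of $\phi$, and $E,s$. For each choice, $\phi$ can be evaluated by computing reachability between sets of states.
\end{proof}

\section{Conclusions and future work}
We have found a limit to the good behaviour of Wang's logic, in a direction suggested in \cite{Wang15}. With at least two action symbols, the picture is as follows.
\begin{itemize}
\item Once preconditions and plans update the agent's alternatives, satisfiability rises from NP-complete to $\Pi^0_1$-complete. No new operator is needed.
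\item The jump is due to the precondition, which is the distinctive feature of the binary modality. Conditional depth $0$ is decidable, and depth $2$ is not.
\item The jump also needs infinite maps. Over finite maps, the usual setting of automated planning, the whole language is decidable.
\end{itemize}
Three questions remain. We do not know whether conditional depth $1$ is decidable over all maps. The bound in Lemma~\ref{lem.net} is very large and we have no matching lower bound, so the complexity of finite satisfiability is open. Finally, Proposition~\ref{prop.re} shows that the local logic has a recursive axiomatization. It would be interesting to find one that explains ``knowing how'' as clearly as Wang's axioms do in the global case.

\end{document}
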